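# Measuring the set of norm-based robust solutions in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large the set of norm-based robust efficient solutions of a Vector Optimization Problem (VOP) with $p$ objectives can be. This set is countably $(p-1)$-rectifiable, and we call the integral over it of the $(p-1)$th power of the robustness radius the *total robustness*. For every ordering cone and every compact Pareto front, we determine the supremum of the total robustness over all VOPs with that front. For the natural ordering cone, the total robustness is at most $p^{-(p-1)/2}$ times the area of the front, and this constant is optimal. For objectives with values in $[0,1]$, its supremum is asymptotic to $\sqrt{6/\pi}\,p^{-(p-1)/2}$. Finally, we bound it by the hypervolume indicator, with a constant that is optimal for convex problems and asymptotically optimal in general.

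## 1 Introduction

A decision maker who doubts the data of a Vector Optimization Problem (VOP) wants efficient solutions that survive errors in the objective, and wants a wide choice of them. An efficient solution is called norm-based robust if it stays efficient under all sufficiently small linear perturbations of the objective. This paper asks how many solutions can be robust at once, and with what radii. The relevant literature falls into three groups.

The first group examines one solution at a time. Norm-based robustness is due to Georgiev et al. [1]. Zamani et al. [2] carried it over to nonlinear problems, and Rahimi and Soleimani-damaneh [3] to general ordering cones, where they related it to isolated efficiency. In [4], the starting point of the present work, Rahimi and Soleimani-damaneh characterized it through non-ascent directions and tangent and normal cones. They later treated the related highly robust solutions in Banach spaces [5].

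The second group describes the whole efficient set of a smooth problem. For instance, an unconstrained strongly convex problem with $p$ objectives has, under a rank condition, an efficient set diffeomorphic to a $(p-1)$-simplex [6]. This says little about robustness: by [4, Theorem 3.1], a smooth unconstrained problem with at least $p$ variables has no robust solution.

The third group measures antichains, that is, sets of mutually nondominated vectors. Engel et al. [7] proved that an antichain in $[0,1]^p$ has $(p-1)$-dimensional measure at most $p$, and Janzer [8] showed that this value is attained. Dong and Mu [9] recently obtained sharp projection inequalities for general cone orders.

We know of no earlier study of the size of the set $R$ of robust solutions. We measure it by the total robustness
$$TR=\int_R\rho^{p-1}\,d\mathcal H^{p-1},$$
where $\rho$ is the largest robustness radius. Our first result is that the supremum of $TR$ over all VOPs with a given compact Pareto front equals a weighted area of that front. Estimating the weight then gives sharp bounds. For example, for objectives with values in $[0,1]$, combining [7] with the Lipschitz estimate behind isolated efficiency gives $TR\le p$. We show that the true supremum is $(\sqrt{6/\pi}+o(1))\,p^{-(p-1)/2}$.

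Section 2 fixes the notation. Section 3 characterizes the largest total robustness compatible with a front. Section 4 treats the natural ordering cone, Section 5 normalized objectives, and Section 6 the hypervolume indicator. Section 7 lists what remains open.

## 2 Preliminaries

Vectors carry the Euclidean norm and matrices the Frobenius norm. We write $\mathbb S$ for the unit sphere of $\mathbb R^p$, $e_1,\dots,e_p$ for the standard basis, and $\mathbf 1:=e_1+\dots+e_p$. The vector $v^+$ is the componentwise positive part of $v$, and $\pi_i$ deletes the $i$th coordinate.

Throughout, $p\ge2$ and $K\subseteq\mathbb R^p$ is a closed, convex, pointed cone with nonempty interior. Its polar is $K^*$. We set
$$\Delta(v):=\operatorname{dist}(v,-K).$$
If $K=\mathbb R^p_+$, then $\Delta(v)=\|v^+\|$.

The symbols $\mathcal L^m$ and $\mathcal H^m$ denote Lebesgue measure and normalized Hausdorff measure. For a linear map $A$ between Euclidean spaces, $JA:=\sqrt{\det A^TA}$. We use Rademacher's theorem, Lipschitz extension, and the area formula [10]: if $\phi$ is locally Lipschitz on an open subset of $\mathbb R^m$ and injective on a Borel subset $E$, then
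$$\int_{\phi(E)}h\,d\mathcal H^m=\int_E(h\circ\phi)\,J(D\phi)\,d\mathcal L^m$$
for every Borel function $h\ge0$.

We consider the VOP
$$\min f(x)\quad s.t.\quad x\in\Omega,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R^p$ is locally Lipschitz and $\Omega\subseteq\mathbb R^n$ is closed and has at least two points.

**Definition 2.1** A point $\bar x\in\Omega$ is efficient if no $x\in\Omega$ satisfies $f(x)-f(\bar x)\in-K\setminus\{0\}$. The image under $f$ of the set of efficient points is the Pareto front.

**Definition 2.2** [3,4] A point $\bar x\in\Omega$ is a norm-based robust efficient solution, with robustness radius $r>0$, if it is efficient for the objective $f(x)+Cx$ on $\Omega$ for every $p\times n$ matrix $C$ with $\|C\|<r$.

Let $\rho(\bar x)$ be the supremum of the robustness radii of $\bar x$, with $\rho(\bar x)=0$ if there is none. Set
$$R_r:=\{x\in\Omega:\rho(x)\ge r\},\qquad R:=\bigcup_{r>0}R_r.$$
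The next lemma is a quantitative form of the known link with isolated efficiency [3]. We prove it for completeness.

**Lemma 2.1** *For each $\bar x\in\Omega$,*
$$\rho(\bar x)=\inf_{x\in\Omega\setminus\{\bar x\}}\frac{\Delta(f(x)-f(\bar x))}{\|x-\bar x\|}.\tag{2}$$
*In particular, each $R_r$ is closed.*

***Proof*** Denote the infimum by $s$. If $\|C\|<s$ and $x\in\Omega\setminus\{\bar x\}$, then $\|C(x-\bar x)\|<\Delta(f(x)-f(\bar x))$. So $f(x)-f(\bar x)+C(x-\bar x)\notin-K$, and $\rho(\bar x)\ge s$.

Let $r>s$. As $int\,K$ is dense in $K$, there are $x\in\Omega\setminus\{\bar x\}$ and $w$ with $\|w\|<r\|x-\bar x\|$ and $f(x)-f(\bar x)+w\in-int\,K$. The matrix $C=w(x-\bar x)^T/\|x-\bar x\|^2$ has norm less than $r$ and destroys the efficiency of $\bar x$. This proves (2). Closedness follows from the continuity of $f$ and $\Delta$. ∎

**Definition 2.3** The total robustness of (1) is
$$TR(f,\Omega):=\int_R\rho(x)^{p-1}\,d\mathcal H^{p-1}(x).$$

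By (2), this number is unchanged when all decision variables are multiplied by a common positive factor. It controls every level of robustness, since
$$\mathcal H^{p-1}(R_r)\le TR(f,\Omega)/r^{p-1}.$$

A set $Y\subseteq\mathbb R^p$ is an *antichain* if $y-y'\notin K$ for all distinct $y,y'\in Y$. We recall the standard fact that antichains lie on Lipschitz graphs (cf. [9]). Fix a unit vector $k_0$ and $\varepsilon>0$ such that $K$ contains the ball of radius $\varepsilon$ around $k_0$. For $K=\mathbb R^p_+$, we take $k_0=\mathbf 1/\sqrt p$. If $u\perp k_0$ and $u+tk_0\notin K\cup-K$, then $|t|\le\|u\|/\varepsilon$. Hence $Y$ lies in the image of a map
$$\psi(u)=u+g(u)k_0,\qquad u\in k_0^\perp\cong\mathbb R^{p-1},$$
with $g$ Lipschitz.

If $\psi$ is differentiable at $u$ and $\bar y=\psi(u)\in Y$, let $\nu(\bar y)$ be the unit normal to the image of $D\psi(u)$ with $k_0^T\nu(\bar y)>0$. Then
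$$\nu(\bar y)^T(y-\bar y)=o(\|y-\bar y\|)\qquad\text{as }y\to\bar y,\ y\in Y.\tag{3}$$
For a Borel antichain, $\nu$ is a Borel function defined $\mathcal H^{p-1}$-almost everywhere. Up to null sets, it does not depend on $g$. We apply the area formula on $Y$ through the parametrization $\psi$.

## 3 Characterization

In this section, we determine how much robustness a given front permits. The answer involves the following weight.

**Definition 3.1** Let $\nu\in\mathbb S$. A linear map $A$ from $\nu^\perp$ into a Euclidean space is admissible if $\|Av\|\le\Delta(v)$ for all $v\in\nu^\perp$. We set
$$\sigma_K(\nu):=\max\{JA:A\text{ is admissible}\},$$
and, for a Borel antichain $Y$,
$$W_K(Y):=\int_Y\sigma_K(\nu(y))\,d\mathcal H^{p-1}(y).$$

Only $A^TA$ matters, so one may take $\mathbb R^{p-1}$ as the target. By compactness, the maximum exists and $\sigma_K:\mathbb S\to[0,1]$ is upper semicontinuous. It is positive exactly when $\nu^\perp\cap K=\{0\}$.

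Geometrically, $1/\sigma_K(\nu)$ is the volume, relative to the unit ball, of the smallest centred ellipsoid containing $\{v\in\nu^\perp:\Delta(v)\le1\}$. Defining volumes by such Löwner–John ellipsoids is a familiar device in Finsler geometry. For $K=\mathbb R^2_+$ and $\nu>0$, one finds $\sigma_K(\nu)=\min\{\nu_1,\nu_2\}$.

All later results rest on the following theorem.

**Theorem 3.1**

*(i) For every VOP (1), the set $R$ is covered by countably many Lipschitz images of $\mathbb R^{p-1}$, the set $f(R)$ is a $\sigma$-compact antichain, and*
$$TR(f,\Omega)\le W_K(f(R)).$$

*(ii) Let $Y$ be a compact antichain with at least two points. Then*
$$\sup\{TR(f,\Omega):\text{the Pareto front of (1) is }Y\}=W_K(Y).$$
*The supremum is unchanged if $f$ is required to be linear and $\Omega$ to be a compact subset of $\mathbb R^{3p-2}$.*

***Proof*** (i) By (2), for $x,\bar x\in R_r$,
$$r\|x-\bar x\|\le\Delta(f(x)-f(\bar x))\le\|f(x)-f(\bar x)\|.\tag{4}$$
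So $f$ is injective on $R$, and $f(R)$ is an antichain. It is $\sigma$-compact because the sets $R_r$ are closed. Let $\psi$ parametrize it as in Section 2.

Fix $r>0$ and put $E:=\psi^{-1}(f(R_r))$. By (4), $\phi:=(f|_R)^{-1}\circ\psi$ is a Lipschitz bijection from $E$ onto $R_r$. Extend it to a Lipschitz map on $\mathbb R^{p-1}$. Taking $r=1,1/2,1/3,\dots$ gives the covering assertion.

Almost every $u\in E$ is a density point of $E$ at which $\phi$ and $\psi$ are differentiable. At such a point, every $d\in\mathbb R^{p-1}$ belongs to the tangent cone of $E$. Passing to the limit in (2) along points of $E$, we get
$$\rho(\phi(u))\,\|D\phi(u)d\|\le\Delta(D\psi(u)d),\qquad\forall d\in\mathbb R^{p-1}.$$
Thus $\rho(\phi(u))\,D\phi(u)\,D\psi(u)^{-1}$ is admissible on $\nu(\psi(u))^\perp$, and so
$$\rho(\phi(u))^{p-1}J(D\phi(u))\le\sigma_K(\nu(\psi(u)))\,J(D\psi(u)).$$
Integrating over $E$ gives $\int_{R_r}\rho^{p-1}d\mathcal H^{p-1}\le W_K(f(R_r))$. Now let $r\downarrow0$.

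(ii) The inequality "$\le$" follows from part (i). For the converse, we straighten small pieces of $Y$ by almost optimal admissible maps. We then roll them up so tightly that distant points of $Y$ impose no restriction in (2). The rolling is borrowed from Nash's construction of isometric embeddings [11].

Fix $\theta\in(0,1)$. Consider $\bar y\in Y$ at which $\nu=\nu(\bar y)$ exists and $\sigma_K(\nu)>0$. Take an optimal admissible map, extend it linearly to $\mathbb R^p$, multiply it by a number slightly below one, and approximate the result by a rational $(p-1)\times p$ matrix $A$. Since $\Delta>0$ on $\nu^\perp\cap\mathbb S$, we can arrange that $\|Av\|<\Delta(v)$ on $\nu^\perp\cap\mathbb S$ and
$$J\big(A|_{\nu(\bar y)^\perp}\big)\ge\theta\,\sigma_K(\nu(\bar y)).\tag{5}$$
By (3) and compactness, there is then $l\in\mathbb N$ such that
$$\|A(y-\bar y)\|+\tfrac1l\|y-\bar y\|\le\Delta(y-\bar y)\qquad\text{for all }y\in Y\text{ with }\|y-\bar y\|<\tfrac1l.\tag{6}$$

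There are countably many pairs $(A,l)$, and for each of them the points $\bar y$ satisfying (5) and (6) form a Borel set. Also, $\mathcal H^{p-1}(Y)<\infty$. By inner regularity, there are disjoint compact sets $Y_1,\dots,Y_s\subseteq Y$ and pairs $(A_j,l_j)$ such that (5) and (6) hold on $Y_j$ with $(A_j,l_j)$, and
$$\sum_jW_K(Y_j)\ge\theta\,W_K(Y).$$

Choose $\delta>0$, with $\delta\le1/l_j$ for all $j$, so that the closed $\delta$-neighbourhoods of the sets $Y_j$ are disjoint. Choose smooth functions $\chi_j:\mathbb R^p\to[0,1]$ with disjoint supports such that $\chi_j=1$ on the $j$th neighbourhood. Since $Y$ is a compact antichain, there is $\beta>0$ with
$$\Delta(y-\bar y)\ge\beta\qquad\text{for all }y,\bar y\in Y\text{ with }\|y-\bar y\|\ge\delta.\tag{7}$$

For $0<\eta\le\delta$, define $\omega:\mathbb R^{p-1}\to\mathbb R^{2p-2}$ and $\Gamma:\mathbb R^p\to\mathbb R^{3p-2}$ by
$$\omega(z):=\eta\big(\cos(z_i/\eta),\sin(z_i/\eta)\big)_{i=1}^{p-1},\qquad\Gamma(y):=\Big(\eta y,\ \sum_j\chi_j(y)\,\omega(A_jy)\Big).$$
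The derivative of $\omega$ preserves lengths, and $\|\omega(z)\|=\eta\sqrt{p-1}$. Take $\eta$ so small that $\Omega:=\Gamma(Y)$ has diameter at most $\beta$. Put $f(x',x''):=x'/\eta$ for $(x',x'')\in\mathbb R^p\times\mathbb R^{2p-2}$. Then $f(\Gamma(y))=y$, so the Pareto front is $Y$.

For $\bar y\in Y_j$ and $y\in Y$, we have
$$\|\Gamma(y)-\Gamma(\bar y)\|\le\Delta(y-\bar y).$$
This follows from (6) when $\|y-\bar y\|<\delta$, and from (7) otherwise. Hence $\rho\ge1$ on $\Gamma(Y_j)$ by Lemma 2.1. Moreover, $\|D\Gamma(\bar y)v\|\ge\|A_jv\|$ for all $v$. As $\Gamma$ is injective, (5) and the area formula give
$$TR(f,\Omega)\ge\sum_j\mathcal H^{p-1}(\Gamma(Y_j))\ge\theta\sum_jW_K(Y_j)\ge\theta^2\,W_K(Y).$$
Letting $\theta\uparrow1$ completes the proof. ∎

**Corollary 3.1** *Put $c(K):=\max_{\nu\in\mathbb S}\sigma_K(\nu)$. Every VOP satisfies*
$$TR(f,\Omega)\le c(K)\,\mathcal H^{p-1}(f(R)).$$
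*Equality holds, with both sides positive and finite, for some linear objective on a polytope.*

***Proof*** The inequality comes from Theorem 3.1(i). Let $A:\nu^\perp\to\mathbb R^{p-1}$ be admissible with $JA=c(K)>0$. For $\Omega=[0,1]^{p-1}$ and $f=A^{-1}$, we have $\rho\ge1$ on $\Omega$ and $\mathcal H^{p-1}(f(\Omega))=1/c(K)$. ∎

## 4 Problems with the Natural Ordering Cone

From now on, except in Corollary 4.1, $K=\mathbb R^p_+$ and we omit the subscript $K$. Set
$$c_p:=p^{-(p-1)/2},\qquad\nu_0:=\mathbf 1/\sqrt p,\qquad\Lambda:=\{\lambda\in\mathbb R^p_+:\mathbf 1^T\lambda=1\}.$$

If $\mathbf 1^Tv=0$ and $v$ has at most $j$ positive coordinates, then $\|v-v^+\|\le\mathbf 1^T(v^+-v)=\mathbf 1^Tv^+\le\sqrt j\,\|v^+\|$. Therefore,
$$\|v\|^2\le(j+1)\,\|v^+\|^2.\tag{8}$$
One may always take $j=p-1$.

Normals of antichains satisfy $\mathbf 1^T\nu>0$. If such a normal has a nonpositive coordinate, then $\nu^\perp$ contains a nonzero nonnegative vector, and $\sigma(\nu)=0$. So only positive normals contribute to $W$.

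**Lemma 4.1** *Let $\nu\in\mathbb S$ have positive coordinates. Then*

*(i) $\sigma(\nu)\le\sqrt p\,\prod_i\nu_i\le c_p=\sigma(\nu_0)$;*

*(ii) $\sigma(\nu)\le\sqrt p\,c_p\prod_i\nu_i^{1/p}$;*

*(iii) $\sigma(\nu)\le\sqrt p\,c_p\exp(\|\lambda\|^2/2)\,\lambda^T\nu$ for every $\lambda\in\Lambda$.*

***Proof*** (i) Let $A$ be admissible. The vectors $u_i:=\nu-e_i/\nu_i$ lie in $\nu^\perp$, and $\|u_i^+\|^2=1-\nu_i^2$. Regard $M:=\sum_iu_iu_i^T$ as an operator on $\nu^\perp$. Then
$$\operatorname{tr}(A^TAM)=\sum_i\|Au_i\|^2\le p-1.$$
The arithmetic–geometric mean (AM–GM) inequality for the eigenvalues of $M^{1/2}A^TAM^{1/2}$ gives $(JA)^2\det M\le1$.

For $v\in\nu^\perp$, we have $v^TMv=v^TQv$, where $Q=\operatorname{diag}(\nu_i^{-2})$. By the cofactor formula in an orthonormal basis containing $\nu$,
$$\det M=(\det Q)\,\nu^TQ^{-1}\nu=\frac{\sum_i\nu_i^4}{\prod_i\nu_i^2}\ge\frac1{p\prod_i\nu_i^2}.$$
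This proves the first inequality. The second one reads $\prod_i\nu_i\le p^{-p/2}$, which is AM–GM. By (8), the map $v\mapsto v/\sqrt p$ is admissible on $\nu_0^\perp$, so $\sigma(\nu_0)=c_p$.

(ii) Combine part (i) with $(\prod_i\nu_i)^{(p-1)/p}\le c_p$.

(iii) The numbers $\alpha_i:=(1-\lambda_i)/(p-1)$ sum to one. Weighted AM–GM gives $\prod_{\alpha_i>0}(\nu_i^2/\alpha_i)^{\alpha_i}\le1$. Using $1-t\le\exp(-t)$, $(p/(p-1))^{p-1}\le\exp(1)$, and the convention $0^0=1$, we obtain
$$\prod_i\nu_i^{2(1-\lambda_i)}\le\frac{\prod_i(1-\lambda_i)^{1-\lambda_i}}{(p-1)^{p-1}}\le\frac{\exp(\|\lambda\|^2-1)}{(p-1)^{p-1}}\le c_p^2\exp(\|\lambda\|^2).$$
Take square roots, multiply by $\prod_i\nu_i^{\lambda_i}\le\lambda^T\nu$, and apply part (i). ∎

**Theorem 4.1**

*(i) Every VOP satisfies $TR(f,\Omega)\le p^{-(p-1)/2}\,\mathcal H^{p-1}(f(R))$.*

*(ii) Let $\Omega\subseteq\mathbb R^p$ lie in a hyperplane orthogonal to $\mathbf 1$, and let $f(x)=x$ or $f(x)=-x$. Then $R=\Omega$, and equality holds in (i).*

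*(iii) Every bounded Borel antichain $Y$ satisfies*
$$W(Y)\le\sqrt p\,c_p\prod_{i=1}^p\mathcal L^{p-1}(\pi_iY)^{1/p}.\tag{9}$$

***Proof*** (i) Apply Theorem 3.1(i) and Lemma 4.1(i).

(ii) By (2) and (8), $\rho\ge p^{-1/2}$ on $\Omega$.

(iii) Each $\pi_i$ is injective on $Y$, and its Jacobian on $\nu^\perp$ is $|\nu_i|$. So $\int_Y|\nu_i|\,d\mathcal H^{p-1}=\mathcal L^{p-1}(\pi_iY)$. Now use Lemma 4.1(ii) and Hölder's inequality. ∎

Thus $c(\mathbb R^p_+)=c_p$. No self-dual order has a smaller constant.

**Corollary 4.1** *If $K=-K^*$, then*
$$p^{-(p-1)/2}\le c(K)\le2^{-(p-1)/2}.$$
*The natural cone attains the lower bound, and the Lorentz cone attains the upper bound.*

***Proof*** Moreau's decomposition gives $\Delta(v)^2+\Delta(-v)^2=\|v\|^2$. So every admissible map satisfies $\|Av\|^2\le\|v\|^2/2$, which proves the upper bound. If $K$ is the Lorentz cone with axis $\nu$, then $\Delta(v)=\|v\|/\sqrt2$ on $\nu^\perp$, and the bound is attained.

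For the lower bound, we follow the usual proof of Jung's theorem. Let $z\neq0$ be the point of least norm in $co(K\cap\mathbb S)$. Then $z^Tk\ge\|z\|^2$ for all $k\in K\cap\mathbb S$. By Carathéodory's theorem in the supporting hyperplane, $z$ is a convex combination of at most $p$ points of $K\cap\mathbb S$. Their inner products are nonnegative, so $\|z\|^2\ge1/p$. Hence $(v^Tk)^2\le(1-1/p)\|v\|^2$ for $v\perp z$ and $k\in K\cap\mathbb S$. It follows that $\Delta(v)\ge\|v\|/\sqrt p$ on $z^\perp$, and so $c(K)\ge c_p$. ∎

## 5 Problems with Normalized Objectives

Objectives are often rescaled so that the Pareto front lies in $[0,1]^p$. Let $\Theta_p$ be the supremum of $TR(f,\Omega)$ over all such VOPs, in any number of variables. Set
$$\Sigma_p:=\{y\in[0,1]^p:\mathbf 1^Ty=p/2\},\qquad S_p:=\mathcal H^{p-1}(\Sigma_p).$$
For $y\in[0,1]^p$, define $b(y):=(y_i(1-y_i))_{i=1}^p$ and $V(y):=\mathbf 1^Tb(y)$.

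The next lemma adapts the idea of Lubell's proof of Sperner's theorem [12]: a chain meets an antichain at most once. Our chains are the trajectories of $\dot y=b(y)$.

**Lemma 5.1** *Every Borel antichain $Y\subseteq[0,1]^p$ satisfies*
$$\int_Y\sqrt{\frac{\pi}{V(y)+1/8}}\ \big|b(y)^T\nu(y)\big|\,d\mathcal H^{p-1}(y)\le1.$$

***Proof*** We may discard the points with $b(y)=0$. The flow of $b$ is
$$\Psi_t(y)_i=\frac{y_i\exp(t)}{1-y_i+y_i\exp(t)}.$$
It is smooth near $[0,1]^p\times\mathbb R$ and preserves the cube.

The map $(y,t)\mapsto\Psi_t(y)$ is injective on $Y\times\mathbb R$. Indeed, suppose that $\Psi_t(y)=\Psi_{t'}(y')$ with $t\ge t'$. Then $y'=\Psi_{t-t'}(y)\ge y$. So $y'=y$, and $t=t'$ because $b(y)\ne0$.

Since $\partial_t\Psi_t(y)=D\Psi_t(y)\,b(y)$, the Jacobian of this map on $Y\times\mathbb R$ is $h_y(t)\,|b(y)^T\nu(y)|$, where
$$h_y(t):=\det D\Psi_t(y)=\prod_i\frac{\exp(t)}{(1-y_i+y_i\exp(t))^2}.$$
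The image has volume at most one. So it suffices to bound $\int h_y(t)\,dt$ from below. With $u=2\sinh(t/2)$,
$$\frac{h_y(t)+h_y(-t)}2\ge\sqrt{h_y(t)h_y(-t)}=\prod_i\frac1{1+b_i(y)u^2}\ge\exp(-V(y)u^2).$$
Furthermore, $dt/du=(1+u^2/4)^{-1/2}\ge\exp(-u^2/8)$. Therefore,
$$\int_{\mathbb R}h_y(t)\,dt\ge\int_{\mathbb R}\exp\big(-(V(y)+1/8)u^2\big)\,du=\sqrt{\frac\pi{V(y)+1/8}},$$
as required. ∎

**Theorem 5.1**

*(i) For every $p\ge2$, we have $S_p\,c_p\le\Theta_p\le\sqrt p\,c_p$. In particular, $\Theta_2=1$.*

*(ii) As $p\to\infty$,*
$$\Theta_p=\Big(\sqrt{6/\pi}+o(1)\Big)\,p^{-(p-1)/2},$$
*and the linear problem with $\Omega=\Sigma_p$ and $f(x)=x$ is asymptotically extremal.*

***Proof*** (i) The lower bound is Theorem 4.1(ii) for $\Omega=\Sigma_p$. The upper bound follows from Theorem 3.1(i) and (9). For $p=2$, both bounds equal one.

(ii) The number $S_p/\sqrt p$ is the density, at its mean, of a sum of $p$ independent uniform variables on $[0,1]$. This sum has variance $p/12$, so the local central limit theorem gives the classical limit $S_p\to\sqrt{6/\pi}$.

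For the upper bound, let $Y=f(R)\subseteq[0,1]^p$, and take $p$ large enough that
$$V_0:=\frac{p-1}6-\sqrt{\frac{(p-1)\ln p}{32}}>0.$$
Split $Y$ into $Y_1:=Y\cap\{V\ge V_0\}$ and $Y_2:=Y\setminus Y_1$.

On $Y_1$, apply Lemma 4.1(iii) with $\lambda=b(y)/V(y)$. Here $\|\lambda\|^2\le\max_i\lambda_i\le1/(4V(y))$. The function
$$\gamma(V):=\exp\Big(\frac1{8V}\Big)\frac{\sqrt{V+1/8}}{\sqrt\pi\,V}$$
is decreasing. Thus Lemma 5.1 yields $W(Y_1)\le\sqrt p\,c_p\,\gamma(V_0)$.

Each $\pi_iY_2$ is contained in $\{u\in[0,1]^{p-1}:\sum_ju_j(1-u_j)<V_0\}$. Under Lebesgue measure, the summands are independent, lie in $[0,1/4]$, and have mean $1/6$. By Hoeffding's inequality [13], their sum falls at least $t$ below its mean with probability at most $\exp(-32t^2/(p-1))$. So $\mathcal L^{p-1}(\pi_iY_2)\le1/p$, and (9) gives $W(Y_2)\le c_p/\sqrt p$.

By Theorem 3.1(i),
$$\Theta_p/c_p\le\sqrt p\,\gamma(V_0)+p^{-1/2}=\sqrt{6/\pi}+O\big(\sqrt{(\ln p)/p}\big).$$
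Together with part (i), this proves the claim. ∎

The linear problem on $\Sigma_p$ is extremal for $p=2$ and in the limit. The next example shows that it is not extremal for any $p\ge3$.

**Example 5.1** Let $p\ge3$. We first show that
$$\sigma(\nu)\ge c_p-O(\|\nu-\nu_0\|^2)\qquad\text{as }\nu\to\nu_0\text{ in }\mathbb S.\tag{10}$$

Let $P_\nu:=I-\nu\nu^T$. We seek $s\in\mathbb R^p$ such that $N_\nu:=P_\nu\operatorname{diag}(s)P_\nu$ has unit diagonal. At $\nu_0$, this linear system has the invertible matrix $(1-2/p)I+p^{-2}\mathbf 1\mathbf 1^T$ and the solution $s=\frac p{p-1}\mathbf 1$. So it has a smooth positive solution $s(\nu)$ near $\nu_0$. Inverting $N_\nu$ on $\nu^\perp$, define
$$q_\nu(v):=\|v\|^2-v^TN_\nu^{-1}v,\qquad v\in\nu^\perp.$$
Then $q_{\nu_0}(v)=\|v\|^2/p$, so $q_\nu$ is positive definite near $\nu_0$.

We claim that $q_\nu(v)\le\|v^+\|^2$ for $\nu$ near $\nu_0$. The Cauchy–Schwarz inequality gives
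$$v_i^2\le(N_\nu)_{ii}\,v^TN_\nu^{-1}v=v^TN_\nu^{-1}v.$$
This proves the claim when $v_i$ is the only nonpositive coordinate of $v$. For unit vectors with at least two nonpositive coordinates, the claim holds strictly at $\nu_0$, by (8) with $j=p-2$. By compactness, it persists nearby.

Hence $\sqrt{\det q_\nu}\le\sigma(\nu)\le c_p$, with equality at $\nu_0$. The left side is smooth and has a maximum at $\nu_0$, which gives (10).

Now let $\Pi$ be the hyperplane containing $\Sigma_p$. Choose $a\in\Sigma_p$ with $a_1=0$ and all other coordinates in $(0,1)$. Let $\varphi:\Pi\to[0,1]$ be smooth, equal to one near $a$, and supported in a small neighbourhood of $a$. For small $\varepsilon>0$, the set
$$Y_\varepsilon:=\{u+\varepsilon\varphi(u)\mathbf 1:u\in\Pi\}\cap[0,1]^p$$
is a compact antichain whose normals are within $O(\varepsilon)$ of $\nu_0$. Its projection onto $\Pi$ contains $\Sigma_p$ and, near $a$, the strip $-\varepsilon\le u_1<0$. So its area is at least $S_p+\alpha\varepsilon$ for some $\alpha>0$. By Theorem 3.1(ii) and (10),
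$$\Theta_p\ge W(Y_\varepsilon)\ge(c_p-O(\varepsilon^2))(S_p+\alpha\varepsilon)>S_p\,c_p$$
for small $\varepsilon$. ∎

## 6 Robustness and Hypervolume

The hypervolume indicator of Zitzler and Thiele [14] is a standard measure of the quality of a front. Let $\Omega$ be compact, and let $z\in\mathbb R^p$ be a reference point with $f(x)\le z$ for all $x\in R$. The indicator is $HV:=\mathcal L^p(B)$, where
$$B:=\{w\in\mathbb R^p_+:w\le z-f(x)\text{ for some }x\in\Omega\}.$$

We will use Meyer's inequality [15]: every convex body $D\subseteq\mathbb R^p$ satisfies
$$\mathcal L^p(D)^{p-1}\ge\frac{p!}{p^p}\prod_{i=1}^p\mathcal H^{p-1}(D\cap e_i^\perp).\tag{11}$$

**Theorem 6.1** *Put $C_p:=p^{2-p/2}(p!)^{-1/p}$.*

*(i) Every VOP with compact $\Omega$ satisfies*
$$TR(f,\Omega)\le\kappa_p\,C_p\,HV^{(p-1)/p},\qquad\kappa_p:=\min\Big\{\exp(1/2),\ 1+\frac{2p}{(p-1)^2}\Big\}.$$

*(ii) If, in addition, $\Omega$ and $f_1,\dots,f_p$ are convex, then $TR(f,\Omega)\le C_p\,HV^{(p-1)/p}$.*

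*(iii) Equality holds in (ii) for $\Omega=\Lambda$, $f(x)=-x$ and $z=0$.*

***Proof*** The set $Y:=z-f(R)\subseteq B$ is an antichain with the same tangent hyperplanes as $f(R)$. So $TR(f,\Omega)\le W(Y)$.

(i) We apply Hölder's inequality in polar coordinates, as in Lutwak's theory of dual mixed volumes [16]. Let $Y'$ consist of the nonzero points of $Y$ with a positive normal. For $w\in\mathbb R^p_+\setminus\{0\}$, put
$$s(w):=\mathbf 1^Tw,\qquad g(w):=\exp\big(\|w/s(w)\|^2/2\big).$$
On $Y'$, consider the measure $d\mu:=w^T\nu(w)\,d\mathcal H^{p-1}(w)$.

The map $(w,t)\mapsto tw$ is injective on $Y'\times(0,\infty)$ and has Jacobian $t^{p-1}w^T\nu(w)$. For $t\le1$, its values lie in $B$. For $t\le1/s(w)$, they lie in $co(\Lambda\cup\{0\})$, which has volume $1/p!$. Since $g$ is constant along rays, the area formula gives
$$\mu(Y')\le p\,HV,\qquad\int_{Y'}(g/s)^p\,d\mu\le\frac p{p!}\,\mathbb E\big[g(\lambda)^p\big],$$
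where $\lambda$ is uniformly distributed on $\Lambda$. By Lemma 4.1(iii) and Hölder's inequality,
$$W(Y)\le\sqrt p\,c_p\int_{Y'}\frac gs\,d\mu\le C_p\,\mathbb E\big[g(\lambda)^p\big]^{1/p}\,HV^{(p-1)/p}.$$

It remains to show that $\mathbb E[g(\lambda)^p]^{1/p}\le\kappa_p$. Clearly $g\le\exp(1/2)$. Write $(p)_j:=p(p+1)\cdots(p+j-1)$. Dirichlet's integral gives
$$\mathbb E\prod_i\lambda_i^{j_i}=\frac{\prod_ij_i!}{(p)_{j_1+\dots+j_p}}\le\prod_i\frac{j_i!}{(p)_{j_i}}=\prod_i\mathbb E\,\lambda_i^{j_i}.$$
Expanding $g(\lambda)^p=\prod_i\exp(p\lambda_i^2/2)$ in a power series, we get
$$\mathbb E\big[g(\lambda)^p\big]^{1/p}\le\mathbb E\exp(p\lambda_1^2/2)=1+\int_0^1pt\exp(pt^2/2)(1-t)^{p-1}\,dt.$$
As $1-t\le\exp(-t-t^2/2)$, the last integral is at most
$$2p\int_0^\infty t\exp(-(p-1)t)\,dt=\frac{2p}{(p-1)^2}.$$

(ii) If $HV=0$, apply part (i). Otherwise, $B$ is a convex body that contains the box $[0,w]$ along with each of its points $w$. So $D:=\{w:(|w_1|,\dots,|w_p|)\in B\}$ is a convex body. Its volume is $2^pHV$, and its $i$th coordinate section has measure $2^{p-1}\mathcal L^{p-1}(\pi_iB)$. By (11),
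$$\prod_i\mathcal L^{p-1}(\pi_iB)^{1/p}\le p\,(p!)^{-1/p}\,HV^{(p-1)/p}.$$
Since $Y\subseteq B$, the assertion follows from (9).

(iii) Here $HV=1/p!$ and $\mathcal H^{p-1}(\Lambda)=\sqrt p/(p-1)!$. By Theorem 4.1(ii), both sides equal $p^{1-p/2}/(p-1)!$. ∎

Since $\kappa_p=1+O(1/p)$, part (iii) shows that the constant in part (i) is asymptotically optimal.

## 7 Conclusions

The Pareto front limits how many solutions of a VOP can be norm-based robust, and with what radii. For a compact front $Y$, the exact limit is $W_K(Y)$. For the natural ordering cone, this gives an optimal bound in terms of the area of the front, an optimal hypervolume bound for convex problems, and asymptotically optimal bounds for general problems in terms of the hypervolume or the ranges of the objectives.

We have not determined $\Theta_p$ for a fixed $p\ge3$, nor the supremum in Theorem 3.1(ii) when only convex problems are admitted. Also, $TR$ vanishes when $n<p-1$, so such problems call for a lower-dimensional measure.
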